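# Adaptive $H_\infty$ Control of Unknown Linear Systems: The Optimal Gain at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that knows its linear plant can keep its quadratic cost below $\gamma_*^2W$, where $W$ is the energy of the disturbance and $\gamma_*$ is the optimal $H_\infty$ gain. When the plant is unknown, minimax adaptive control accepts a larger gain, while nonstochastic control keeps $\gamma_*$ but adds $\tilde O(\sqrt T)$ after $T$ rounds. We study this additive term for bounded disturbances that are arbitrary but fixed in advance.

We give one randomized controller whose additive term is $O(\sqrt{1+W})$ on every controllable plant. The term drops to $O(\log(2+W))$ whenever some optimal closed loop has a frequency response that is not flat. The controller needs neither the horizon nor a stabilizing feedback. For scalar plants we prove matching lower bounds: the local minimax rate is $\Theta(\log T)$ if $a^2+b^2<|a|$ and $\Theta(\sqrt T)$ otherwise. No deterministic controller attains the logarithmic rate.

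**Keywords:** Adaptive Control; $H_\infty$ Control; Nonstochastic Control; Logarithmic Regret; Zero-Sum Games

## 1 Introduction

$H_\infty$ control is a zero-sum game between a controller and a disturbance (Başar and Bernhard, 1995). For a known plant, a static feedback keeps the cost below $\gamma_*^2$ times the disturbance energy, and no smaller multiple is possible. Minimax adaptive control seeks the same kind of guarantee for an unknown plant, but its gains can be far above $\gamma_*$. Renganathan et al. (2023) compared these controllers with the $H_\infty$ controller of the true plant and asked for regret-optimal designs that are less conservative.

Another route is to keep $\gamma_*$ and allow an additive term. The best bound we know of is $\tilde O(\sqrt T)$, which follows from the regret bound of Simchowitz (2020) against linear policies. A better worst-case regret bound is not available, because $\sqrt T$ regret is necessary even under i.i.d. noise (Simchowitz and Foster, 2020; Cassel et al., 2020). We therefore ask: **How much must a controller pay to match the optimal $H_\infty$ gain of a plant it does not know?**

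For a large class of plants the price is logarithmic. The idea comes from Ito et al. (2026), who study unknown matrix games with a strict pure equilibrium. An opponent who leaves the equilibrium $C$ times raises their learner's regret by about $\sqrt{C\log T}$, but also concedes $\Delta C$ relative to the value of the game. The difference is logarithmic for every $C$.

In $H_\infty$ control, the opponent's equilibrium play is a sum of sinusoids at the peak frequencies of the optimal closed loop. Such a signal can be extrapolated and subtracted, so it cannot hide the plant. A disturbance that does hide the plant must put energy at other frequencies, where it does less harm. We turn this observation into an algorithm and a proof.

**Contributions and Organization.**

- Section 2 defines *gain regret*, the expected cost in excess of $\gamma_*^2W$, and *strict* plants, which play the role of games with a strict equilibrium.
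- Section 3.1 presents Probe-ONS. Its gain regret is $O(\sqrt{1+W})$ in general and $O(\log(2+W))$ on strict plants. This rests on a new bound for nonstochastic control that adapts to the distance between the disturbance and a sum of sinusoids.
- Section 3.2 shows that these rates are optimal around every scalar plant, and that the logarithmic rate requires randomization.

### 1.1 Related Work

**Minimax Adaptive Control.** Adaptive controllers with finite $\ell_2$-gain were studied by Cusumano and Poolla (1988), Didinsky and Başar (1994), Rantzer (2021) and Chen et al. (2022). With no additive term, the best gain grows with the size of the uncertainty (Megretski and Rantzer, 2003). For finitely many models and square-summable disturbances, Renganathan et al. (2023) showed that the cumulative squared distance to the $H_\infty$ trajectory is $o(T)$.

**Nonstochastic Control.** For unknown plants and oblivious disturbances, Hazan et al. (2020) obtained $\tilde O(T^{2/3})$ regret, and Simchowitz (2020) obtained $\tilde O(\sqrt T)$ for strongly convex costs. Logarithmic or polylogarithmic regret is known when the plant is known (Foster and Simchowitz, 2020). It is also known under stochastic noise when the uncertainty has special structure (Cassel et al., 2020; Liu, 2026).

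**Techniques We Build On.** The cancellation above is due to Ito et al. (2026), who build on the self-bounding analysis of Zimmert and Seldin (2021). We take the advantage decomposition from Foster and Simchowitz (2020), and initialization by large inputs from Chen and Hazan (2021). Our update adapts the variant of online Newton step (Hazan et al., 2007) with which Simchowitz (2020) made model errors enter quadratically. The probes use Prony's classical extrapolation method. Our lower bounds perturb the plant in directions that are invisible in closed loop, as do Simchowitz and Foster (2020) and Ziemann and Sandberg (2022). The latter also use the van Trees inequality.

## 2 Preliminary

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\|\phi\|_V^2=\phi^\top V\phi$ for vectors and $\|F\|_V^2=\operatorname{tr}(FVF^\top)$ for matrices. All signals vanish for $t\le0$. A polynomial $p(q)=\sum_jp_jq^j$ acts on a signal by $(pw)_t=\sum_jp_jw_{t-j}$.

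**Problem Statement.** In round $t$ the controller observes $x_t\in\mathbb R^n$ and chooses $u_t\in\mathbb R^m$, possibly at random. The state evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0.$$
The disturbance is unobserved, fixed in advance, and satisfies $\|w_t\|\le1$. Write $z_t=(x_t,u_t)$ and $\Theta=[A\ B]$. The controller knows only a number $\kappa$ such that $\Theta$ lies in the compact set
$$\mathcal S_\kappa=\{\Theta:\ \|\Theta\|\le\kappa,\ \ \sigma_{\min}[B\ \ AB\ \cdots\ A^{n-1}B]\ge1/\kappa\}.$$
For known matrices $Q,R\succeq I$, the cost and the disturbance energy are
$$J_T=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad W=\sum_{t=1}^T\|w_t\|^2.$$
When analyzing horizon $T$, we set $w_t=0$ for $t>T$. This changes neither quantity.

**Properties of the Plant.** For a stabilizing feedback $u_t=Kx_t$, let $J_T(K)$ be its cost on the same disturbance, and define
$$\mathcal T_K(\omega)=(Q+K^\top RK)^{1/2}(e^{\mathrm i\omega}I-A-BK)^{-1},\qquad\gamma(K)=\max_\omega\sigma_{\max}(\mathcal T_K(\omega)).$$
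The optimal gain is $\gamma_*=\min_K\gamma(K)$. The minimum is attained by Lemma 6.

We call the plant *strict* if some optimal $K_*$ has $\sigma_{\max}(\mathcal T_{K_*}(\omega))<\gamma_*$ for at least one $\omega$. Let $\mathcal P$ be the set of real polynomials of degree at most $n$ with $p(0)=1$ and all roots on the unit circle. By Lemma 4, every strict plant has a *gap* $\Delta>0$, meaning that for some $p\in\mathcal P$,
$$\gamma_*^2-\sigma_{\max}(\mathcal T_{K_*}(\omega))^2\ge\Delta\,|p(e^{-\mathrm i\omega})|^2\quad\text{for all }\omega.\tag{1}$$
For example, with identity cost matrices, every plant with $A=A^\top$ and $A^2+BB^\top\prec A$ is strict (Lemma 5).

**Goal.** We define *gain regret* and the usual policy regret by
$$\mathrm{GR}_T=\mathbb E[J_T]-\gamma_*^2W,\qquad\mathrm{PR}_T(K)=\mathbb E[J_T]-J_T(K).$$
If the plant is known, the pure strategy $K_*$ guarantees $\mathrm{GR}_T\le0$. Gain regret is thus the counterpart of the pure-strategy maximin regret of Ito et al. (2026). We measure the opponent's deviation by
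$$C=\min_{p\in\mathcal P}\sum_{t\ge1}\|(pw)_t\|^2.$$
Taking $p=1$ shows that $C\le W$. Throughout, $L=\log(2+W)$.

## 3 Learning to Control at the Optimal Gain

### 3.1 Results and Analysis for Probe-ONS

For a controllable $\Theta$, let $P$ be the stabilizing solution of the LQR Riccati equation. Put
$$\Sigma=R+B^\top PB,\qquad K_{\rm lq}=-\Sigma^{-1}B^\top PA,\qquad\bar A=A+BK_{\rm lq},$$
$$\Gamma_0(\Theta)=[0\ \ R],\qquad\Gamma_i(\Theta)=B^\top(\bar A^\top)^{i-1}[Q\ \ K_{\rm lq}^\top R]\quad(i\ge1).$$
Fix any $\bar\gamma\ge\max_{\Theta\in\mathcal S_\kappa}\gamma(K_{\rm lq})$. In all upper bounds, $c$, $\lesssim$ and $O(\cdot)$ refer to constants that depend only on $n,m,\kappa,Q,R,\bar\gamma$. These may be exponential in the dimension.

The *test signal* $\xi_1,\dots,\xi_\ell\in\mathbb R^m$ has length $\ell=m(n+1)$. It lists the standard basis vectors, each followed by $n$ zero vectors.

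The controller first computes a coarse model $\Theta_0$ and a feedback $K_0$. We write $u_t=K_0x_t+v_t$. The correction $v_t$ is learned as a linear function of the features
$$\phi_t=(y_{t-1},\ \alpha y_{t-2},\ \alpha^2y_{t-3},\dots),\qquad y_t=(x_{t+1}-\Theta_0z_t,\ \epsilon_0z_t).$$
At random times, a short probe refines the model. The constants $\alpha,\epsilon_0,D,\Phi,\Lambda_0$ are fixed in Appendix B.1.

---

**Algorithm 1: Probe-ONS**

1. Play $u_t=\Lambda_0\xi_t$ for $t\le\ell$, and let $\Theta_0$ minimize $\sum_{t\le\ell}\|x_{t+1}-\Theta'z_t\|^2$ over $\Theta'$. Set $K_0=K_{\rm lq}(\Theta_0)$, $\hat\Theta=\Theta_0$, $F=0$, $V=I$ and $k=1$.
2. In each later round $t$ outside a probe, do the following.
   - If $\|\phi_t\|>\Phi$, the round is *idle*. Play $v_t=0$.
   - Otherwise it is a *learning round*. Play $v_t=F\phi_t$ and set $V\leftarrow V+\phi_t\phi_t^\top$. Let $G_t=\sum_s\Gamma_{t-s}(\hat\Theta)z_t\phi_s^\top$, summed over learning rounds $s\le t$, and update
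   $$F\leftarrow\arg\min_{\|F'\|\le D}\ 2\langle G_t,F'\rangle+\tfrac12\|F'-F\|_V^2.$$
   - After a learning round, with probability $2^{-k}\|\phi_t\|^2/\Phi^2$, run Probe$(k)$ from round $t+1$, replace $\hat\Theta$ by its output, and increase $k$ by one.

---

**Algorithm 2: Probe$(k)$**

For levels $j=0,1,2,\dots$:

1. Run three consecutive experiments of amplitude $\Lambda=2^j$, with outputs $X_1,X_2,X_3$.
2. If $\|X_1-X_2\|$ and $\|X_1-X_3\|$ are both at most $2^{j-k/2}$, stop. Writing $X_1=(\hat x_1,\dots,\hat x_{\ell+1})$, return a minimizer of $\sum_{i\le\ell}\|\hat x_{i+1}-\Theta'(\hat x_i,K_0\hat x_i+\xi_i)\|^2$ over $\|\Theta'-\Theta_0\|\le\epsilon_0$.

An *experiment* of amplitude $\Lambda$ occupies rounds $\tau+1,\dots,\tau+h$, where $h=4n+\ell$:

1. Play $v=0$ for $4n$ rounds. Choose $\hat\chi$ to minimize $\sum_{t=\tau+2n+1}^{\tau+4n}\|(\hat\chi x)_t\|^2$ over real polynomials of degree at most $2n$ with $\hat\chi(0)=1$ and $\sum_i|\hat\chi_i|\le4^n$.
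2. Form a forecast $\tilde x$ by setting $\tilde x_t=x_t$ for $t\le\tau+4n$ and $(\hat\chi\tilde x)_t=0$ afterwards.
3. Draw $\zeta$ uniformly from $[1,2]$ and play $v_{\tau+4n+i}=(\Lambda/\zeta)\xi_i$ for $i=1,\dots,\ell$.
4. Output $\hat x_i=(\zeta/\Lambda)(x-\tilde x)_{\tau+4n+i}$ for $i=1,\dots,\ell+1$.

---

Randomness plays two roles. The random timing stops the disturbance from concentrating its deviations on the probes. The random amplitude makes it unlikely that three wrong estimates agree, so the probe can find the right amplitude without knowing $C$.

**Theorem 1.** *For every $\Theta\in\mathcal S_\kappa$, every disturbance and every $T$, Probe-ONS satisfies $\mathrm{GR}_T=O(\sqrt{1+W})$. If the plant is strict with gap $\Delta$, it also satisfies*
$$\mathrm{GR}_T=O\Big(\big(1+\tfrac1\Delta\big)\log(2+W)\Big).$$

The main ingredient is the following bound, proved in Appendix B. It does not require strictness.

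**Theorem 2.** *For every $\Theta\in\mathcal S_\kappa$, every disturbance, every $T$ and every stabilizing $K$ with $\gamma(K)\le\bar\gamma$, Probe-ONS satisfies*
$$\mathrm{PR}_T(K)\le c\min\big\{\sqrt{1+W},\ L+\sqrt{CL}\big\}.$$

**Proof of Theorem 1.** We have $\gamma(K_*)\le\bar\gamma$ and
$$\mathrm{GR}_T=\mathrm{PR}_T(K_*)-\big(\gamma_*^2W-J_T(K_*)\big).$$
The bracket is nonnegative by Parseval's identity, which gives the first claim. For a strict plant, Parseval's identity and (1) give
$$\gamma_*^2W-J_T(K_*)\ge\gamma_*^2W-J_\infty(K_*)\ge\Delta\sum_t\|(pw)_t\|^2\ge\Delta C.$$
Hence
$$\mathrm{GR}_T\le cL+c\sqrt{CL}-\Delta C\le cL+\frac{c^2L}{4\Delta}.\qquad\blacksquare$$

These results compare with earlier work as follows.

- The bound of Simchowitz (2020) gives $\mathrm{GR}_T=\tilde O(\sqrt T)$ when a stabilizing controller is supplied. Since $W\le T$, both of our rates improve on it. His result also covers partial observation and changing costs, which ours does not.
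- If $w$ is constant, or a sum of at most $n/2$ sinusoids of unknown frequencies, then $C=O(1)$. Theorem 2 then gives $O(\log T)$ policy regret on a fully unknown plant.
- On a fixed strict plant, maximizing over $W$ gives $\mathbb E[J_T]\le(\gamma_*^2+\varepsilon)W+O(\log(1/\varepsilon))$ for all $T$ as $\varepsilon\to0$, with a constant that also depends on $\Delta$. This is consistent with the lower bounds of minimax adaptive control, which allow unbounded disturbances and no additive term.

### 3.2 Lower Bounds

Let $n=m=1$, $Q=R=1$ and $\Theta=(a,b)$ with $b\ne0$. By Lemma 5, this plant is strict exactly when $a^2+b^2<|a|$.

**Theorem 3.** *Let $\mathcal U$ be any neighborhood of $(a,b)$. There is $c>0$ such that, for all large $T$ and every controller, even one that knows $T$, the supremum of $\mathrm{GR}_T$ over plants in $\mathcal U$ and disturbances is at least*

- *$c\log T$, if $a^2+b^2<|a|$;*
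- *$c\sqrt T$, if $a^2+b^2<|a|$ and the controller is deterministic;*
- *$c\sqrt T$, if $a^2+b^2\ge|a|$.*

The gap is locally bounded below on strict scalar plants. For small $\mathcal U$, Theorems 1 and 3 therefore determine the minimax rate: it is $\Theta(\log T)$ around a strict plant and $\Theta(\sqrt T)$ around any other.

The proof is in Appendix C. For the first claim, the opponent adds noise of variance about $\lambda/t$ to a constant disturbance. This concedes order $\lambda\log T$ but forces a learning cost of order $\sqrt\lambda\log T$, which is larger for small $\lambda$. For the third claim, the optimal frequency response is flat, so the opponent can use noise without conceding anything.

## 4 Conclusion and Future Research

The optimal $H_\infty$ gain of an unknown strict plant can be matched at an additive price that is logarithmic in the disturbance energy.

Three questions remain. First, our lower bounds are for scalar plants, and we do not know whether every non-strict plant in higher dimension requires $\sqrt T$. Second, our guarantees hold in expectation against disturbances fixed in advance, and disturbances that react to the state need a different treatment. Third, it would be useful to handle output feedback, and to obtain polynomial constants when a stabilizing controller is given.

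## Appendix A. Technical Lemmas

**Lemma 4.** *Every strict plant satisfies (1) for some $\Delta>0$ and $p\in\mathcal P$.*

**Proof.** Let $E(\omega)=e^{\mathrm i\omega}I-A-BK_*$ and $N=\gamma_*^2E^*E-Q-K_*^\top RK_*$. Then
$$\gamma_*^2I-\mathcal T_{K_*}^*\mathcal T_{K_*}=E^{-*}NE^{-1}.$$
So $N\succeq0$, and $\det N$ is an even, nonnegative trigonometric polynomial of degree at most $n$. By strictness it is not identically zero. Its real zeros have even multiplicities, which sum to at most $2n$.

Let $p(q)=\prod_j(1-e^{\mathrm i\omega_j}q)$, where each zero $\omega_j$ appears with half its multiplicity. Then $p\in\mathcal P$, and $\det N(\omega)/|p(e^{-\mathrm i\omega})|^2$ extends to a positive continuous function. The claim follows because $\lambda_{\min}(N)\ge\det N/\lambda_{\max}(N)^{n-1}$ whenever $N\neq0$, and both $N$ and $E$ are bounded. ∎

**Lemma 5.** *Let $Q$ and $R$ be identity matrices.*

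*(a) If $A=A^\top$ and $A^2+BB^\top\prec A$, the plant is strict and $\gamma_*^{-2}=\lambda_{\min}((I-A)^2+BB^\top)$.*

*(b) A scalar plant with $b\ne0$ is strict if and only if $a^2+b^2<|a|$. On this set the gap is locally bounded below.*

**Proof.** (a) The optimal feedback is due to Lidström et al. (2017), and we verify it directly. Let $E=I-A$, $S=E^2+BB^\top$ and $K=-B^\top E^{-1}$. The assumption gives $0\prec S\prec E$, so $A+BK=I-SE^{-1}$ is stable. Multiplying out,
$$(\mathcal T_K^*\mathcal T_K)^{-1}=S+|1-e^{\mathrm i\omega}|^2(ES^{-1}E-E).\tag{2}$$
The last matrix is positive definite, so the gain peaks only at $\omega=0$. At that frequency, the response of any feedback satisfies $Ex-Bu=w$, and hence $\|x\|^2+\|u\|^2\ge w^\top S^{-1}w$. Thus $K$ is optimal.

(b) Alternating the signs of the signals in time flips the sign of $a$, and negating $u$ flips the sign of $b$. So assume $a\ge0$ and $b>0$. If $a^2+b^2<a$, apply (a). Formula (2) gives a locally uniform gap with $p=1-q$.

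Otherwise, consider $\gamma(-k)=\sqrt{1+k^2}/(1-|a-bk|)$ over stabilizing $k$. It increases for $k>a/b$. For $k<a/b$, its derivative has the sign of $k(1-a)-b$, which is negative. The unique optimum is therefore $k=a/b$, whose frequency response has constant modulus. ∎

**Lemma 6.** *There are constants $c$, $\rho\in(0,1)$ and $\epsilon_1\in(0,1]$ such that, for all $\Theta\in\mathcal S_\kappa$, $\|\Theta'-\Theta\|\le2\epsilon_1$ and $i\ge0$,*
$$\|K_{\rm lq}(\Theta')-K_{\rm lq}(\Theta)\|\le c\|\Theta'-\Theta\|,\qquad\|\Gamma_i(\Theta')\|\le c\rho^i,$$
$$\|\Gamma_i(\Theta')-\Gamma_i(\Theta)\|\le c\rho^i\|\Theta'-\Theta\|.$$
*Moreover, $\|K\|\le c$ and $\|(A+BK)^i\|\le c\rho^i$ whenever $K=K_{\rm lq}(\Theta')$ or $\gamma(K)\le\bar\gamma$.*

**Proof.** The stabilizing Riccati solution is analytic on the open set of controllable pairs (Delchamps, 1984). It is therefore Lipschitz on a compact neighborhood of $\mathcal S_\kappa$. Powers of a compact family of stable matrices, and of their small perturbations, decay at a uniform geometric rate. The identity $X^i-Y^i=\sum_{j<i}X^j(X-Y)Y^{i-1-j}$ then gives the difference bound, after enlarging $\rho$.

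Now suppose $\gamma(K)\le\bar\gamma$. Let $A_K=A+BK$ and $X=\sum_{i\ge0}(A_K^\top)^i(Q+K^\top RK)A_K^i$. An impulse disturbance shows that $I+K^\top K\preceq X\preceq\bar\gamma^2I$. Hence $A_K^\top XA_K\preceq(1-\bar\gamma^{-2})X$, which gives both bounds. In particular, $\{K:\gamma(K)\le\bar\gamma\}$ is compact. ∎

**Lemma 7.** *Let $\Theta\in\mathcal S_\kappa$ and $\|K\|\lesssim1$. Define $x_1^\circ=0$, $z_i^\circ=(x_i^\circ,Kx_i^\circ+\xi_i)$ and $x_{i+1}^\circ=\Theta z_i^\circ$. Then $Z^\circ=[z_1^\circ\cdots z_\ell^\circ]$ has full row rank, and $\sigma_{\min}(Z^\circ)\gtrsim1$.*

**Proof.** Suppose $f^\top x_i^\circ+g^\top\xi_i=0$ for all $i\le\ell$. The first $n+1$ equations give $g_1=0$ and $f^\top(A+BK)^iBe_1=0$ for $0\le i<n$. By Cayley–Hamilton this holds for all $i$, so the first impulse never contributes to $f^\top x^\circ$.

Repeating the argument for each impulse gives $g=0$ and $f^\top(A+BK)^iB=0$ for all $i$. Controllability forces $f=0$. Thus the vectors $(x_i^\circ,\xi_i)$ span $\mathbb R^{n+m}$, and so do the $z_i^\circ$. The uniform bound follows by compactness. ∎

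## Appendix B. Proof of Theorem 2

Fix $T$, $w$, $K$, and a polynomial $p\in\mathcal P$ attaining $C$. Let $x_t^K$ be the state under $K$. Only the first $T$ blocks of the features are used, so all matrices are finite.

### B.1 Parameters and Stability

Set $\alpha=(1+\rho)/2$. Suppose for now that $\|\Theta_0-\Theta\|\le\epsilon_0\le\epsilon_1$, and let $A_0=A+BK_0$. Then
$$x_{t+1}=A_0x_t+Bv_t+w_t,\qquad y_t=\big(w_t+(\Theta-\Theta_0)z_t,\ \epsilon_0z_t\big).$$
By Lemma 6, $z$ is a causal convolution of $(w,v)$ with a summable kernel. It follows that
$$\phi=\mathcal G_ww+\mathcal G_vv,\tag{3}$$
where $\mathcal G_w$ and $\mathcal G_v$ are causal convolutions. The norms of their kernel entries sum to at most $c_1$ and $c_1\epsilon_0$, respectively.

Conversely,
$$w_t=\big[I\ \ \ (\Theta_0-\Theta)/\epsilon_0\big]y_t,\qquad\epsilon_0x_t=[\epsilon_0I\ \ \ \Theta_0]\,y_{t-1}.\tag{4}$$
We also have $x_t^K=\sum_{i\ge1}(A+BK)^{i-1}w_{t-i}$ and $\|K_{\rm lq}-K_0\|\lesssim\epsilon_0$. Since $\rho<\alpha$, there are a constant $D$ and a matrix $F^*$ with $\|F^*\|\le D$ such that
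$$F^*\phi_t=(K_{\rm lq}-K_0)x_t+(K-K_{\rm lq})x_t^K.\tag{5}$$

Neither $c_1$ nor $D$ depends on $\epsilon_0$. We set
$$\epsilon_0=\min\{\epsilon_1,\ 1/(3c_1D)\},\qquad\Phi=3c_1.$$
The initial data matrix is $[z_1\cdots z_\ell]=\Lambda_0Z^\circ+O(1)$, with $Z^\circ$ taken from Lemma 7 for zero feedback. The least-squares error is at most $\sqrt\ell/\sigma_{\min}[z_1\cdots z_\ell]$. A large constant $\Lambda_0$ therefore guarantees $\|\Theta_0-\Theta\|\le\epsilon_0$.

Let $\mathcal L$ be the set of learning rounds up to $T$, and $\mathcal N$ the set of all other rounds up to $T$. Let $M$ be the number of probes triggered up to $T$. In the analysis, each of them runs to completion. Define
$$\Pi=1+\sum_{k=1}^M\ \sum_{\text{levels }j\text{ of probe }k}4^j,\qquad\mathcal E=\sum_{t\in\mathcal L}\|\phi_t\|^2.$$

**Lemma 8.** *On every path, $\|z_t\|\lesssim\|\phi_t\|\le\Phi$ for $t\in\mathcal L$. Moreover,*
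$$\mathcal E\lesssim W+\Pi,\qquad\|x_{T+1}\|^2+\sum_{t\in\mathcal N}\big(1+\|z_t\|^2+\|v_t\|^2+\|\phi_t\|^2\big)\lesssim\Pi.$$

**Proof.** The first claim follows from (4) and $\|v_t\|\le D\|\phi_t\|$.

Let $v''$ equal $v$ in initial and probe rounds, and zero elsewhere. There are $O(\Pi)$ such rounds, and $\sum_t\|v_t''\|^2\lesssim\Pi$. Split $\phi=\phi'+\phi''$ and $z=z'+z''$, where the second parts are the responses to $v''$. These responses have total energy $O(\Pi)$.

The first parts are bounded: $\|z_t'\|\lesssim1$ and $\|\phi_t'\|\le c_1+c_1\epsilon_0D\Phi\le2\Phi/3$. An idle round therefore has $\|\phi_t''\|>\Phi/3$. Hence $|\mathcal N|\lesssim\Pi$, and the last claim follows.

Finally, (3) and Young's convolution inequality give $\sqrt{\mathcal E}\le c_1\sqrt W+\frac13\sqrt{\mathcal E}+O(\sqrt\Pi)$. ∎

### B.2 The Probes

Let $X^\circ=(x_1^\circ,\dots,x_{\ell+1}^\circ)$ be the response in Lemma 7 with feedback $K_0$.

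**Lemma 9.** *An experiment outputs $X^\circ+(\zeta/\Lambda)e$, where $e$ is determined before $\zeta$ is drawn. Moreover, $\|e\|\lesssim\varrho$, where $\varrho^2=\sum_{t=\tau+1}^{\tau+h}\|(pw)_t\|^2$.*

**Proof.** Let $\bar x$ be the state that would result from playing $v=0$ throughout the experiment. By linearity, the output has the stated form with $e_i=(\bar x-\tilde x)_{\tau+4n+i}$. Since $w$ is fixed in advance, $e$ does not depend on $\zeta$.

Let $\chi(q)=p(q)\det(I-qA_0)$. It is a product of at most $2n$ factors $1-\mu q$ with $|\mu|\le1$, so it is feasible in the fit. Multiply $((I-qA_0)\bar x)_t=w_{t-1}$ by $p$ and by the adjugate of $I-qA_0$. For $\tau+2n<t\le\tau+h+1$, this gives
$$(\chi\bar x)_t=\big(\operatorname{adj}(I-qA_0)\,pw\big)_{t-1}=O(\varrho).$$
This bound does not depend on the size of the state.

Put $r=\hat\chi\bar x$. By optimality of $\hat\chi$, we have $r_t=O(\varrho)$ on the $2n$ fitting rounds. In later rounds, $(\chi r)_t=(\hat\chi\chi\bar x)_t=O(\varrho)$. Since $\chi(0)=1$, induction over the remaining $\ell+1$ rounds gives $r_t=O(\varrho)$.

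The signal $\bar x-\tilde x$ vanishes on the first $4n$ rounds and satisfies $\hat\chi(\bar x-\tilde x)=r$ afterwards. The same induction gives $\|e\|\lesssim\varrho$. ∎

Let $\hat\Theta_t$ be the estimate used in round $t$, and define
$$\mathrm{Err}=\sum_{t\in\mathcal L}\|\hat\Theta_t-\Theta\|^2\|\phi_t\|^2.$$

**Lemma 10.** *We have $\mathbb E[\mathcal E]\lesssim1+W$ and*
$$\mathbb E[\mathrm{Err}]\lesssim\mathbb E[\Pi]\lesssim\min\big\{\sqrt{1+W},\ L+\sqrt{CL}\big\}.$$

**Proof.** Let $k_t$ be the counter in round $t$, and let $I_t$ indicate that round $t$ triggers a probe. For any nonnegative $f_t$ determined before that coin flip,
$$\mathbb E\sum_{t\le T}I_t2^{k_t}f_t=\Phi^{-2}\,\mathbb E\sum_{t\in\mathcal L}\|\phi_t\|^2f_t.\tag{6}$$

*Cost of the probes.* If a probe is triggered in round $t$, its level $j$ occupies rounds $t+3hj+1,\dots,t+3h(j+1)$. Let $\varrho_{t,j}^2$ be the sum of $\|(pw)_s\|^2$ over those rounds. These numbers are deterministic, with $\varrho_{t,j}\lesssim1$ and $\sum_t\varrho_{t,j}^2\le3hC$.

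By Lemma 9, the three outputs at level $j$ differ by $O(2^{-j}\varrho_{t,j})$. So probe $k$ continues past level $j$ only if
$$16^j\lesssim2^k\varrho_{t,j}^2.\tag{7}$$
In particular, every probe terminates, and $\Pi\lesssim2^{M/2}\le2^{T/2}$.

Taking $f_t=1$ in (6) and using Lemma 8 gives
$$\mathbb E[2^M]\lesssim1+\mathbb E[\mathcal E]\lesssim W+\mathbb E[\Pi].$$
Therefore $\mathbb E[\Pi]\lesssim\sqrt{W+\mathbb E[\Pi]}$, which implies $\mathbb E[\Pi]\lesssim\sqrt{1+W}$. It follows that $\mathbb E[\mathcal E]\lesssim1+W$. Jensen's inequality also gives $\mathbb E[M]\lesssim L$.

Let $M_j\le M$ count the probes that continue past level $j$. By (7), and (6) with $f_t=\varrho_{t,j}^2$, we have $\mathbb E[M_j]\lesssim16^{-j}C$. Hence
$$\mathbb E[\Pi]=1+\mathbb E[M]+\sum_{j\ge0}4^{j+1}\mathbb E[M_j]\lesssim L+\sum_{j\ge0}\min\{4^jL,\ 4^{-j}C\}\lesssim L+\sqrt{CL}.$$

*Accuracy of the probes.* Consider level $j$ of probe $k$, and condition on everything through its first experiment. Let $\varepsilon=\|X_1-X^\circ\|$ and $\theta=2^{j-k/2}$.

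Suppose $\varepsilon>2\theta$. The second output can be within $\theta$ of the first only if $\zeta\|e\|/\Lambda\in[\varepsilon-\theta,\varepsilon+\theta]$. This requires $\|e\|/\Lambda\ge\varepsilon/4$, and then confines $\zeta$ to an interval of length at most $8\theta/\varepsilon$. The same holds for the third output, conditionally on the second. So the probe stops at this level with probability at most $64\theta^2/\varepsilon^2$.

For every value of $\varepsilon$, the conditional expectation of $2^k\varepsilon^2\mathbf 1\{\text{stop}\}$ is therefore at most $64\cdot4^j$.

In the final least-squares problem, each feasible $\Theta'$ has residual matrix $(\Theta-\Theta')Z^\circ+O(\varepsilon)$, and $\Theta$ is feasible. By Lemma 7, the output $\hat\Theta^{(k)}$ is within $O(\varepsilon)$ of $\Theta$. Summing over the probes and levels that are reached gives
$$\mathbb E\sum_{k\le M}2^k\|\hat\Theta^{(k)}-\Theta\|^2\lesssim\mathbb E[\Pi].$$
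Finally, apply (6) with $f_t=\|\hat\Theta_t-\Theta\|^2$, and write $\hat\Theta^{(0)}=\Theta_0$. This yields
$$\mathbb E[\mathrm{Err}]=\Phi^2\,\mathbb E\sum_{k\le M}2^k\|\hat\Theta^{(k-1)}-\Theta\|^2\lesssim\mathbb E[\Pi].\qquad\blacksquare$$

### B.3 The Online Newton Update

Let $F_t$ be the value of $F$ at the start of round $t$, and $V_t$ the value of $V$ at its end. During initialization, $F_t=0$ and $V_t=I$. Put $\Psi=\log\det V_T$.

For $t\in\mathcal L$, let $\psi_t=\|\phi_t\|_{V_t^{-1}}$. Then $\psi_t^2=1-\det V_{t-1}/\det V_t$, so $\sum_t\psi_t^2\le\Psi$. Lemmas 6 and 8 give $\|G_t\|_{V_t^{-1}}\lesssim\sum_{s\in\mathcal L,\,s\le t}\rho^{t-s}\psi_s$. By Young's inequality,
$$\sum_{t\in\mathcal L}\|G_t\|_{V_t^{-1}}^2\lesssim\Psi.\tag{8}$$

Projections are nonexpansive, so $\|F_{s+1}-F_s\|_{V_s}\le2\|G_s\|_{V_s^{-1}}$ for $s\in\mathcal L$. For $s\ge t$, we also have $\|(F_{s+1}-F_s)\phi_t\|\le\psi_t\|F_{s+1}-F_s\|_{V_s}$. Cauchy–Schwarz now gives, for each lag $i\ge0$,
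$$\sum_{t\in\mathcal L,\ t+i\le T}\|(F_{t+i}-F_t)\phi_t\|\lesssim i\Psi.\tag{9}$$

**Lemma 11.** *On every path, $J_T-J_T(K)\lesssim\Pi+\Psi+\mathrm{Err}$.*

**Proof.** Let $\lambda_t=\sum_{i\ge0}(\bar A^\top)^iPw_{t+i}$, which is bounded. Define
$$U_t(x)=x^\top Px+2x^\top\bar A^\top\lambda_t,\qquad f_t(a)=a^\top\Sigma a+2a^\top B^\top\lambda_t.$$
Completing the square with the Riccati equation gives, for all $x$ and $u$,
$$x^\top Qx+u^\top Ru+U_{t+1}(Ax+Bu+w_t)=U_t(x)+f_t(u-K_{\rm lq}x)+U_{t+1}(w_t).$$
Sum this identity along both trajectories and subtract. Since $U_{T+1}\ge0$ and $x^K$ is bounded,
$$J_T-J_T(K)\le O(1)+\sum_{t\le T}\big(f_t(a_t)-f_t(a_t^K)\big),$$
where $a_t=u_t-K_{\rm lq}x_t$ and $a_t^K=(K-K_{\rm lq})x_t^K$. By Lemma 8, the rounds in $\mathcal N$ contribute $O(\Pi)$.

For $t\in\mathcal L$, equation (5) shows that $\delta_t:=a_t-a_t^K=(F_t-F^*)\phi_t$. Let $g_t=\Sigma a_t+B^\top\lambda_t$. Since $\Sigma\succeq I$,
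$$f_t(a_t)-f_t(a_t^K)\le2\langle g_t,\delta_t\rangle-\|\delta_t\|^2.\tag{10}$$

We next express $g_t$ through the observed trajectory. Let $\mu_t=Px_t+\bar A^\top\lambda_t$, so that $\mu_{t+1}=P\Theta z_t+\lambda_t$. The identities $\bar A^\top PB=-K_{\rm lq}^\top R$ and $Q+\bar A^\top PA=P$ give
$$g_t=Ru_t+B^\top\mu_{t+1},\qquad\mu_t=Qx_t+K_{\rm lq}^\top Ru_t+\bar A^\top\mu_{t+1}.$$
Unrolling the recursion,
$$g_t=\sum_{s=t}^T\Gamma_{s-t}(\Theta)z_s+B^\top(\bar A^\top)^{T-t}Px_{T+1}.$$
Let $\hat g_t=\sum_{s\in\mathcal L,\,s\ge t}\Gamma_{s-t}(\hat\Theta_s)z_s$. Lemmas 6 and 8 and Young's inequality give $\sum_t\|g_t-\hat g_t\|^2\lesssim\mathrm{Err}+\Pi$. So the sum of (10) over $\mathcal L$ is at most
$$2\sum_{t\in\mathcal L}\langle\hat g_t,\delta_t\rangle-\frac12\sum_{t\in\mathcal L}\|\delta_t\|^2+O(\mathrm{Err}+\Pi).\tag{11}$$

Exchanging the order of summation,
$$\sum_{t\in\mathcal L}\langle\hat g_t,\delta_t\rangle=\sum_{s\in\mathcal L}\langle G_s,F_s-F^*\rangle+\sum_{\substack{s,t\in\mathcal L\\t\le s}}\big\langle\Gamma_{s-t}(\hat\Theta_s)z_s,\ (F_t-F_s)\phi_t\big\rangle.$$
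By (9), the last sum is $O(\sum_ii\rho^i\Psi)=O(\Psi)$. The optimality condition of the update gives
$$2\langle G_s,F_s-F^*\rangle\le\tfrac12\|F_s-F^*\|_{V_s}^2-\tfrac12\|F_{s+1}-F^*\|_{V_s}^2+2\|G_s\|_{V_s^{-1}}^2.$$
Moreover, $\|F_s-F^*\|_{V_s}^2=\|F_s-F^*\|_{V_{s-1}}^2+\|\delta_s\|^2$. Telescoping and using (8),
$$2\sum_{s\in\mathcal L}\langle G_s,F_s-F^*\rangle\le\frac{D^2}2+\frac12\sum_{s\in\mathcal L}\|\delta_s\|^2+O(\Psi).$$
The quadratic terms cancel in (11), which proves the lemma. ∎

The number of features grows with time. The next lemma shows that their effective dimension stays bounded when $C$ is small.

**Lemma 12.** *On every path, $\Psi\lesssim\log(2+\mathcal E)+\sqrt C+\Pi$.*

**Proof.** Let $r=\deg p$ and $Y=\sum_{t\le T}\|(p\phi)_t\|^2$. We first bound $Y$. Write
$$(pv)_t=F_t(p\phi)_t+\sum_{j=0}^rp_j(v_{t-j}-F_t\phi_{t-j}).$$
If $t-j\in\mathcal L$, the bracket equals $(F_{t-j}-F_t)\phi_{t-j}$ and has norm at most $2D\Phi$. By (9), the squares of these brackets sum to $O(\Psi)$. By Lemma 8, the squares of the other brackets sum to $O(\Pi)$.

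The filter $p$ commutes with the convolutions in (3), and $c_1\epsilon_0D\le\frac13$. Hence $\sqrt Y\le c_1\sqrt C+\frac13\sqrt Y+O(\sqrt{\Psi+\Pi})$, so
$$Y\lesssim C+\Psi+\Pi.\tag{12}$$

Next, solve $(py)_s=\sum_jp_jy_{s-j}$ for its oldest term and iterate backwards in time. All roots of $p$ have modulus one, so $|p_r|=1$ and the impulse response of this recursion is dominated by that of $(1-q)^{-r}$. Therefore
$$y_{t-i}=\sum_{j=1}^r\beta_{ij}\,y_{t-j}+\sum_{j=1}^i\beta'_{ij}\,(py)_{t-j},$$
where the scalars $\beta_{ij}$ and $\beta'_{ij}$ are $O(i^n)$ and do not depend on $t$.

This splits $\phi_t=\phi_t^{(1)}+\phi_t^{(2)}$. The first part lies in a fixed subspace of dimension at most $n(2n+m)$ and has norm $O(\|\phi_t\|)$. Since $(py)_{t-1}$ is the first block of $(p\phi)_t$, block $i$ of the second part has total energy $O(\alpha^{2i}i^{2n+2}Y)$.

Let $S_j=2\sum_{t\in\mathcal L}\phi_t^{(j)}\phi_t^{(j)\top}$ for $j=1,2$. Then $V_T\preceq I+S_1+S_2$, so
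$$\Psi\le\log\det(I+S_1)+\log\det(I+S_2).$$
The first term is $O(\log(2+\mathcal E))$, because $S_1$ has bounded rank and trace $O(\mathcal E)$. By Hadamard's inequality and $\log(1+s)\le\sqrt s$, the second is $O(\sum_i\alpha^ii^{n+1}\sqrt Y)=O(\sqrt Y)$. Substitute (12) and absorb the $\sqrt\Psi$ term, using $\Pi\ge1$. ∎

**Proof of Theorem 2.** Lemmas 10–12 and Jensen's inequality give
$$\mathrm{PR}_T(K)\lesssim L+\sqrt C+\mathbb E[\Pi].$$
Since $C\le W$, each of the three terms is $O(\sqrt{1+W})$. Each is also $O(L+\sqrt{CL})$. ∎

## Appendix C. Proof of Theorem 3

Constants here may depend on $(a,b)$ and $\mathcal U$. As in Lemma 5, assume $a\ge0$ and $b>0$.

It suffices to bound the average gain regret over a random plant and disturbance that are independent of the controller's random seed. We may assume that the average cost is finite. Let $\nu_t$ be i.i.d. with density $\cos^2(\pi\nu/2)$ on $[-1,1]$. This location family has Fisher information $\pi^2$.

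### C.1 Strict Plants

Write $1-a=r\cos\theta$ and $b=r\sin\theta$. Strictness means $r<\cos\theta$. Fix $r$, and let $\theta$ range over a short arc of strict plants in $\mathcal U$. By Lemma 5, $\gamma_*=1/r$ on this arc.

Let $\bar z=(\cos\theta,-\sin\theta)/(2r)$ and $\mathcal D=\sum_{t\le T}\|z_t-\bar z\|^2$. The dynamics give $2\langle\bar z,z_t\rangle=\gamma_*^2(w_t+x_t-x_{t+1})$. Hence
$$J_T-\gamma_*^2W=\mathcal D-\gamma_*^2\sum_{t\le T}(w_t-\tfrac12)^2-\gamma_*^2x_{T+1}.$$
Since $|x_{T+1}|\lesssim1+\sqrt{\mathcal D}$, it follows that
$$J_T-\gamma_*^2W\ge\tfrac12\mathcal D-\gamma_*^2\sum_{t\le T}(w_t-\tfrac12)^2-O(1).\tag{13}$$

**Randomized controllers.** Give $\theta$ a rescaled $\cos^2$ prior on the arc, with Fisher information $I_0$. Let $w_t=\frac12+\sqrt{\lambda/t}\,\nu_t$, where $0<\lambda\le\frac14$. Put $e_t=\mathbb E\|z_t-\bar z\|^2$.

We use the van Trees inequality (Gill and Levit, 1995). Suppose the data have a density that is absolutely continuous in $\theta$, with mean-zero score and Fisher information $I(\theta)$. Then, under this prior, every estimator of a smooth function $g(\theta)$ has mean squared error at least
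$$\frac{(\mathbb E\,g'(\theta))^2}{I_0+\mathbb E\,I(\theta)}.$$

Given the seed and the past, the mean of $x_{t+1}$ has $\theta$-derivative $r(x_t\sin\theta+u_t\cos\theta)$. This vanishes at $z_t=\bar z$, so its magnitude is at most $\|z_t-\bar z\|$. The scores of successive rounds are martingale differences. For the data available in round $t$, we therefore have
$$I_0+\mathbb E\,I(\theta)\le S_t:=I_0+\frac{\pi^2}\lambda\sum_{i<t}ie_i.$$

View $u_t$ as an estimator of $g(\theta)=-\sin\theta/(2r)$. Since $g'<-\frac12$, we obtain $e_t\ge1/(4S_t)$. Summation by parts also gives
$$\sum_{t\le T}e_t=\frac\lambda{\pi^2}\sum_{t\le T}\frac{S_{t+1}-S_t}t\ge\frac\lambda{\pi^2}\sum_{t=2}^T\frac{S_t}{t^2}-I_0.$$
Adding the two bounds and applying AM–GM,
$$2\,\mathbb E[\mathcal D]\ge\frac{\sqrt\lambda}\pi\log T-O(1).$$
By (13), the average gain regret is at least $\big(\frac{\sqrt\lambda}{4\pi}-\gamma_*^2\lambda\big)\log T-O(1)$. A small constant $\lambda$ proves the first claim.

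**Deterministic controllers.** Run the controller on $\Theta$ with $w_t=\frac12$. If $\mathcal D\ge\sqrt T/256$, then (13) proves the claim.

Otherwise, let $\epsilon=T^{-1/4}$ and let $\Theta'$ be the plant at angle $\theta+\epsilon$. The controller produces the same trajectory on $\Theta'$ under the fixed disturbance
$$w_t'=x_{t+1}-\Theta'z_t=\tfrac12\cos\epsilon+(\Theta-\Theta')(z_t-\bar z).$$
The last term has $\ell_2$ norm at most $\epsilon\sqrt{\mathcal D}\le\frac1{16}$, so $|w_t'|\le1$. Using $\cos\epsilon\le1-\epsilon^2/3$, the energy $W'$ of this disturbance satisfies $\sqrt{W'}\le\frac12\sqrt T-\frac1{10}$.

Both plants have the same optimal gain, and the two runs have the same cost. By (13), the gain regret on $\Theta'$ is at least
$$\gamma_*^2(T/4-W')-O(1)\ge\gamma_*^2\sqrt T/10-O(1).$$

### C.2 Non-Strict Plants

Moving within $\mathcal U$, assume $a>0$ and $a^2+b^2>a$. Set $k=a/b$ and $\varphi=a/(a^2+b^2)\in(0,1)$, so that $\varphi b(1+k^2)=k$. Define
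$$s_1=0,\qquad s_{t+1}=\varphi s_t+\tfrac{1-\varphi}2\,\nu_t.$$
Then $|s_t|\le\frac12$, and $S:=\sum_{t\le T}\mathbb E[s_t^2]\gtrsim T$.

For small $\epsilon\ge0$ and a constant $\beta$, consider the instance
$$b_\epsilon=b+\beta\epsilon,\qquad\Theta_\epsilon=\big(b_\epsilon(k+\epsilon),\ b_\epsilon\big),\qquad w_t=s_{t+1}-\epsilon b_\epsilon s_t.$$
Here $|w_t|\le1$, and $z_t^\circ=(s_t,-ks_t)$ is a trajectory of every such instance. The feedback $-(k+\epsilon)$ shows that $\gamma_*^2\le1+(k+\epsilon)^2$. Let $\mathbb P_\epsilon$ be the law of the interaction and $\mathcal R_\epsilon$ the average gain regret.

**The reference trajectory.** Its expected cost is $(1+k^2)S$, while
$$\mathbb E[W]\le(1-2\varphi\epsilon b_\epsilon+\epsilon^2b_\epsilon^2)S+1.$$
The linear terms cancel in the expansion
$$\begin{aligned}&(1+k^2)-\big(1+(k+\epsilon)^2\big)\big(1-2\varphi\epsilon b_\epsilon+\epsilon^2b_\epsilon^2\big)\\&\qquad=\big[(1+k^2)(2\varphi\beta-b^2)+4k\varphi b-1\big]\epsilon^2+O(\epsilon^3).\end{aligned}$$
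Choose $\beta$ so that the square bracket equals $2$. Then $z^\circ$ has average gain regret at least $c_0\epsilon^2T-O(1)$ for some $c_0>0$.

**The controller's trajectory.** Let $\delta_t=z_t-z_t^\circ$, with first coordinate $\delta_t^x$, and put $\mathcal D=\sum_{t\le T}\|\delta_t\|^2$. Then $\delta_1^x=0$, and $\delta_{t+1}^x=\Theta_\epsilon\delta_t$ is independent of $\nu_t$. Direct substitution gives
$$\langle z_t^\circ,\delta_t\rangle=(1+k^2)\big[s_t\delta_t^x-\varphi s_t\delta_{t+1}^x+\varphi s_t(\Theta_\epsilon-\Theta)\delta_t\big].$$
Because $\mathbb E[\varphi s_t\delta_{t+1}^x]=\mathbb E[s_{t+1}\delta_{t+1}^x]$, the first two terms telescope in expectation. Expanding $\|z_t^\circ+\delta_t\|^2$ therefore gives, for a constant $c_2$,
$$\mathcal R_\epsilon\ge c_0\epsilon^2T+\mathbb E_\epsilon\big[\mathcal D-c_2(1+\epsilon\sqrt T)\sqrt{\mathcal D}\big]-O(1).\tag{14}$$

The quantity $d_t=u_t+kx_t$ is observable, and
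$$\delta_{t+1}^x=\epsilon b_\epsilon\delta_t^x+b_\epsilon d_t.\tag{15}$$
The second coordinate of $\delta_t$ is $d_t-k\delta_t^x$. Hence $\mathcal D$ is within constant factors of $\sum_{t\le T}d_t^2$.

Fix $\epsilon$ with $\epsilon^2T\ge1$, and let $\mathcal A$ be the event $\sum_{t\le T}d_t^2>\eta\epsilon^2T$. The bracket in (14) is always at least $-c_2^2\epsilon^2T$. For a small enough constant $\eta$, it is at least $-c_0\epsilon^2T/2$ outside $\mathcal A$. Applying (14) to the perturbed and unperturbed instances gives
$$\mathcal R_\epsilon\ge\Big(\frac{c_0}2-c_2^2\,\mathbb P_\epsilon(\mathcal A)\Big)\epsilon^2T-O(1),\qquad\mathcal R_0\ge c_3\,\mathbb P_0(\mathcal A)\,\epsilon^2T-O(1),\tag{16}$$
where $c_3>0$.

**Indistinguishability.** Modify the controller to play $d_t=0$ from the first round in which its running sum of $d_t^2$ would exceed $\eta\epsilon^2T$. Under either law, this switch has the same probability as $\mathcal A$.

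Given the seed and the past,
$$x_{t+1}=\delta_{t+1}^x+\varphi(x_t-\delta_t^x)+\tfrac{1-\varphi}2\,\nu_t,$$
where $\delta^x$ is computed from the observed $d$ by (15). Let $m_t$ be the difference between these conditional means under the two laws. On every path of the modified controller,
$$\sum_tm_t^2\lesssim\epsilon^2\sum_td_t^2\lesssim\epsilon^4T.$$
The noise has finite Fisher information, so the conditional Hellinger affinity in round $t$ is at least $1-O(m_t^2)$. Integrating out the rounds from last to first, the joint affinity is at least $1-O(\epsilon^4T)$. Thus
$$|\mathbb P_\epsilon(\mathcal A)-\mathbb P_0(\mathcal A)|\lesssim\epsilon^2\sqrt T.$$

Take $\epsilon^2=\vartheta/\sqrt T$, with the constant $\vartheta>0$ small enough that this difference is at most $c_0/(8c_2^2)$. If $\mathbb P_0(\mathcal A)\ge c_0/(8c_2^2)$, then (16) gives $\mathcal R_0=\Omega(\sqrt T)$. Otherwise $\mathbb P_\epsilon(\mathcal A)\le c_0/(4c_2^2)$, and (16) gives $\mathcal R_\epsilon=\Omega(\sqrt T)$. ∎
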